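# Adaptive Spatio-Functional Local Linear Expectile Regression: An Almost-Complete Oracle Inequality under Polynomial Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the conditional expectile of a real response at a fixed value of a functional covariate, from $n$ sites of a polynomially mixing random field. Laksaci et al. (2023) stated the almost-complete rate $\lambda^\kappa+\sqrt{\ln n/(n\varphi(\lambda))}$ for the local linear estimator, where $\varphi$ is the small ball probability. They assume more than four moments and polynomial growth of $n\varphi(\lambda)$. We combine local linear fits into one data-driven estimator which attains this rate for every bandwidth sequence $\lambda\to0$ with $n\varphi(\lambda)\ge\ln n\,(\ln\ln n)^2$, uniformly over compact sets of levels. It requires $q>2$ conditional moments, a mixing exponent above $2(q-1)/(q-2)$, an anti-clustering condition and a nondegenerate design. Under the same hypotheses, we give a series criterion for the rates of the unmodified estimator on rectangles. For regularly varying bandwidths and rates, the criterion is also necessary in the worst case. In particular, the modification cannot be omitted.

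**Keywords:** functional data; random field; expectile; local linear estimation; complete convergence; bandwidth selection; median-of-means

## 1. Introduction

Curves recorded at many locations are common in epidemiology and in the environmental sciences. Kernel smoothing on mixing random fields goes back to Tran [2], and local linear fitting was studied in [3]. For functional regressors, we refer to [4,5].

Expectiles [6] describe both the center and the tails of a response. With a functional covariate, their spatial kernel estimator was studied in [7], their local linear estimator in [8], and a nearest neighbor version in [9]. The closest work is that of Laksaci, Bouzebda, Alshahrani, Litimein and Mechab [1]. For the Spatial Local Linear (SLL) estimator on a rectangle of $\mathbb Z^N$ with $n$ sites, their Theorem 1 states, at a fixed level $p$, that

$$|\widehat\xi_p-\xi_p(x)|=O(\lambda^\kappa)+O_{a.co.}\Big(\sqrt{\ln n/(n\varphi(\lambda))}\Big).\tag{1}$$

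It assumes $q>4$ moments and a deterministic bandwidth with $n\varphi(\lambda)\ge Cn^{5N/\delta+\epsilon}$, where $\delta$ measures the mixing rate. More recently, Matsuoka and Torrent [10] obtained almost-complete rates for local linear mean regression with mixing functional sequences, assuming moments of all orders and a polynomial bandwidth condition. For heavy tails and covariates in $\mathbb R^d$, median-of-means regression was analyzed by Ben-Hamou and Guyader [11] for independent data, and by Lovas and Tukora [12] for mixing sequences. In [11], the tuning depends on the noise level and on the design, and an adaptive choice is left open.

Under the hypotheses (H1)–(H4) of Section 3, we improve (1) in two ways.

* Theorem 1 gives one estimator that attains, up to a constant, the *minimum over bandwidths* of the bound in (1). The estimator uses no knowledge of the smoothness, the small ball function, the noise level or the mixing rate. The condition $q>4$ becomes $q>2$, and the polynomial bandwidth restriction becomes $n\varphi(\lambda)\ge\ln n(\ln\ln n)^2$. The bound is uniform over compact sets of levels, and the sampling region is arbitrary. Proposition 1 is a corresponding lower bound for all estimators.
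* Theorem 2 determines the worst-case rates of the SLL estimator itself, for regularly varying bandwidths and rates, with no logarithmic gap. When $q\le4$, no such bandwidth guarantees (1). We also show that (1) can fail under the printed hypotheses of [1].

Several ideas are borrowed. Medians over blocks go back to [13]. Our bandwidth rule is a variant of Lepski's method [14], in the interval form of Goldenshluger and Nemirovski [15]. We use Tran's blocking [2] and Lindeberg's replacement method. The exponent in Lemma 6 is that of Rio's Fuk–Nagaev inequality for sequences [16]; see also [17].

Section 2 defines the estimators and Section 3 lists the hypotheses. The results are in Section 4, with examples in Section 5 and comments in Section 6. Appendix A contains the remaining proofs.

## 2. Methodology

### 2.1. The Spatial Model

Let $(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be identically distributed in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. We fix $x\in\mathcal F$ and a version of the conditional law of $Y$ given $X$. Distances in $\mathbb Z^N$ are taken in the maximum norm. For disjoint finite sets $A,B$ of sites, let

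$$\operatorname{mix}(A,B)=\sup|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|,$$

where $E$ and $E'$ are determined by the data in $A$ and in $B$, respectively.

The field is observed on a set $\mathcal I$ of $n$ sites. The case considered in [1] is $\mathcal I_{\mathbf n}=\prod_l\{1,\dots,n_l\}$, with $n=\prod_ln_l$ and

$$\mathbf n\in\mathcal N=\{\mathbf n:\max_ln_l\le C_0\min_ln_l\},\qquad C_0>1.$$

The number of $\mathbf n\in\mathcal N$ with $t\le n<2t$ is of exact order $t$ as $t\to\infty$. Hence $\sum_{\mathcal N}n^{-s}<\infty$ if and only if $s>1$.

### 2.2. The Local Linear Estimator

Fix $\tau\in(0,1/2]$. Throughout, $p$ ranges over $[\tau,1-\tau]$. Put $\ell_p(u)=|p-\mathbb 1_{\{u\le0\}}|\,u$. Then

$$\ell_p(u)-\ell_p(u')=w\,(u-u')\ \text{ for some }w\in[\tau,1],\qquad \ell_p(u)-\ell_{p'}(u)=(p-p')|u|.\tag{2}$$

The conditional expectile $\xi_p(z)$ is the unique root $t$ of $\mathbb E[\ell_p(Y-t)\mid X=z]=0$.

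Let $K:[0,\infty)\to[0,1]$ be a measurable kernel vanishing beyond $1$, and let $\alpha$ be a measurable locating function with $|\alpha(z,x)|\le d(z,x)$. For a bandwidth $\lambda$ and a finite set $I$ of sites, put

$$K_{\mathbf i}=K\big(d(X_{\mathbf i},x)/\lambda\big),\qquad V_{\mathbf i}=\big(1,\alpha(X_{\mathbf i},x)/\lambda\big)^\top,\qquad G=\sum_{\mathbf i\in I}K_{\mathbf i}V_{\mathbf i}V_{\mathbf i}^\top .$$

Let $g$ be the smallest eigenvalue of $G$. If $g>0$, the SLL estimator $\widehat\xi_p$ is the first coordinate of the unique minimizer $\widehat\beta$ of

$$\sum_{\mathbf i\in I}K_{\mathbf i}\,\big|p-\mathbb 1_{\{Y_{\mathbf i}\le\beta^\top V_{\mathbf i}\}}\big|\,(Y_{\mathbf i}-\beta^\top V_{\mathbf i})^2 .$$

If $g=0$, its value is arbitrary. We attach to this fit the observable half-width

$$h=20\,\tau^{-3}\sqrt Q/g,\qquad Q=\sum_{\mathbf i\in I}K_{\mathbf i}^2(1+Y_{\mathbf i}^2).$$

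### 2.3. The Adaptive Estimator

The *$s$-tiling* is the partition of $\mathbb Z^N$ into the cubes $s\mathbf j+\{1,\dots,s\}^N$, colored with $2^N$ colors according to the parities of the coordinates of $\mathbf j$. Two cubes of the same color are at distance greater than $s$. For large $n$, set

$$J=2\lceil7\ln n\rceil+1,\qquad \nu=n/(2^{N+1}J),\qquad \bar k=\lceil\ln^2n\rceil .$$

**Step 1 (groups).** Take the $s$-tiling with $s=\lfloor\nu^{1/N}\rfloor$, and a color containing at least $n/2^N=2J\nu$ sites of $\mathcal I$. Run through its cubes, closing a group as soon as it contains at least $\nu$ sites of $\mathcal I$. A cube has at most $\nu$ sites, so this produces groups $I_1,\dots,I_J\subset\mathcal I$ with $\nu\le|I_j|<2\nu$, at mutual distance greater than $s$.

**Step 2 (intervals).** For $1\le k\le\bar k$, fit each group with $\lambda=2^{-k}$. Assign to the group the interval $[\widehat\xi_p-h,\widehat\xi_p+h]$ if $g\ge\ln\ln n$, and $[-\infty,\infty]$ otherwise. Let $e_k^-$ and $e_k^+$ be the medians of the $J$ lower and of the $J$ upper endpoints. Then $e_k^-\le e_k^+$.

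**Step 3 (projections).** Put

$$T_0=0,\qquad T_k=\min\{e_k^+,\max(e_k^-,T_{k-1})\},\qquad \widetilde\xi_p=T_{\bar k}.$$

## 3. Hypotheses and Notation

We write $U_{\mathbf n}=O_{a.co.}(r_{\mathbf n})$ if $\sum_{\mathcal N}\mathbb P(|U_{\mathbf n}|>Ar_{\mathbf n})<\infty$ for some $A$. The letters $c,C$ denote positive constants that may change from line to line. Put

$$\varphi=\varphi(\lambda)=\mathbb P(d(X,x)\le\lambda),\qquad W_{\mathbf i}=(1+|Y_{\mathbf i}|)\mathbb 1_{\{d(X_{\mathbf i},x)\le\lambda\}}.$$

**(H1)** For some $q>2$, $\mathbb E[|Y|^q\mid X=z]\le C$ for all $z$ in a neighborhood of $x$.

**(H2)** For some $\theta>2(q-1)/(q-2)$,
$$\operatorname{mix}(A,B)\le C\min(|A|,|B|)\operatorname{dist}(A,B)^{-N\theta}.$$

**(H3)** $0<\varphi(\lambda)\to0$ as $\lambda\to0$, and
$$\lim_{\eta\to0}\ \limsup_{\lambda\to0}\ \frac1\varphi\sup_{\mathbf i}\sum_{0<\|\mathbf j-\mathbf i\|^N\le\eta/\varphi}\mathbb E[W_{\mathbf i}W_{\mathbf j}]=0 .$$

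**(H4)** For some $c_0>0$ and all small $\lambda$, the smallest eigenvalue of $\mathbb E[K_{\mathbf i}V_{\mathbf i}V_{\mathbf i}^\top]$ is at least $c_0\varphi$.

Condition (H3) is an analogue of Leadbetter's anti-clustering condition $D'$ [18]. Smoothness enters only through the nondecreasing function

$$b(\lambda)=\sup_p\ \inf_{u\in\mathbb R}\ \sup_{d(z,x)\le\lambda}|\xi_p(z)-\xi_p(x)-u\,\alpha(z,x)| .$$

**Remark 1.** We compare these hypotheses with (C1)–(C5) of [1], whose mixing rate is denoted by $\psi$.

* The exponent $\delta$ is not defined in [1]. We read it as $\sum_ii^\delta\psi(i)<\infty$. Then (C5) forces $\delta>5N$, so (H1) and (H2) hold with $q>4$ and $\theta>5$. Conditions (C1) and (C4) serve there to obtain (H4).
* Condition (C3) bounds the joint small ball probability by $C\varphi^{1+1/a}$. For $\varphi\to0$, this gives (H3) provided that
$$\mathbb E[(1+|Y_{\mathbf i}|)(1+|Y_{\mathbf j}|)\mid X_{\mathbf i},X_{\mathbf j}]\le C,\qquad\sum_{\mathbf i\in\mathbb Z^N}\|\mathbf i\|^{Na}\psi(\|\mathbf i\|)<\infty .$$
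The first bound is printed in [1] without the terms $1$, and the second is used in the proof of Lemma 2 there. Indeed, $\mathbb E[W_{\mathbf i}W_{\mathbf j}]\le C\min\{\varphi^{1+1/a},\varphi^2+\psi(\|\mathbf j-\mathbf i\|)\}$. Splitting at $\|\mathbf j-\mathbf i\|^N=\eta\varphi^{-1/a}$ bounds the sum in (H3) by $C\eta\varphi+o(\varphi)$.
* By (2), $\tau|\xi_p(z)-\xi_p(x)|\le|\mathbb E[\ell_p(Y-\xi_p(x))\mid X=z]|$. The Hölder condition in (C2) therefore gives $b(\lambda)=O(\lambda^\kappa)$. The differentiability in (C2) is not needed.

## 4. Main Results

### 4.1. The Oracle Inequality

**Theorem 1.** *Assume (H1)–(H4). There are $\lambda_0,n_0,C>0$ such that, for every $\mathcal I\subset\mathbb Z^N$ with $n\ge n_0$ sites,*

$$\mathbb P\Big(\sup_p|\widetilde\xi_p-\xi_p(x)|>CR_n\Big)\le C(\ln n)^{\theta+2}\,n^{-\min(2,\theta-1)},$$

*where*

$$R_n=\min_\lambda\Big\{b(\lambda)+\sqrt{\frac{\ln n}{n\varphi(\lambda)}}\Big\},$$

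*and the minimum is over $\lambda\in\{2^{-1},\dots,2^{-\bar k}\}$ with $\lambda\le\lambda_0$ and $n\varphi(\lambda)\ge\ln n\,(\ln\ln n)^2$.*

*In particular, if $b(\lambda)=O(\lambda^\kappa)$ for some $\kappa>0$, then for **every** sequence $\lambda_{\mathbf n}\to0$ with $n\varphi(\lambda_{\mathbf n})\ge\ln n\,(\ln\ln n)^2$,*

$$\sup_p|\widetilde\xi_p-\xi_p(x)|=O_{a.co.}\Big(\lambda_{\mathbf n}^\kappa+\sqrt{\frac{\ln n}{n\varphi(\lambda_{\mathbf n})}}\Big).\tag{3}$$

The constants depend on the field only through $\varphi$ and the bounds in (H1)–(H4). The proof rests on five lemmas. In them, (H1)–(H4) hold, $I$ is any finite set, $\lambda\le\lambda_0$ with $\lambda_0$ small enough, and

$$\mu=|I|\varphi,\qquad S(p)=\sum_{\mathbf i\in I}K_{\mathbf i}V_{\mathbf i}\,\ell_p\big(Y_{\mathbf i}-\xi_p(X_{\mathbf i})\big).$$

A *local sum* is a sum $\sum_{\mathbf i\in I}(\zeta_{\mathbf i}-\mathbb E\zeta_{\mathbf i})$ with $\zeta_{\mathbf i}=\zeta(X_{\mathbf i},Y_{\mathbf i})$ and $|\zeta_{\mathbf i}|\le W_{\mathbf i}$. The entries of $G-\mathbb EG$ are local sums.

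**Lemma 1.** *If $\|G-\mathbb EG\|\le c_0\mu/2$, then $g\ge c_0\mu/2$ and, for all $p$,*
$$|\widehat\xi_p-\xi_p(x)|\le C_1b(\lambda)+\|S(p)\|/(\tau g).$$

**Lemma 2.** *A local sum has variance at most $|I|(\mathbb E\zeta_{\mathbf i}^2+\varepsilon(\lambda)\varphi)\le C\mu$, where $\varepsilon(\lambda)$ does not depend on $\zeta$ or $I$ and tends to $0$ with $\lambda$.*

**Lemma 3.** *We have $c\mu\le\mathbb EQ\le C\mu$ and $\mathbb E\sup_p\|S(p)\|^2\le36\,\tau^{-4}\,\mathbb EQ$.*

**Lemma 4.** *There is $\mu_0$ such that, if $\mu\ge\mu_0$, then with probability at least $7/8$,*
$$g\ge c_0\mu/2,\qquad h\le C/\sqrt\mu,\qquad\sup_p|\widehat\xi_p-\xi_p(x)|\le C_1b(\lambda)+h.\tag{4}$$

**Lemma 5.** *For $j\le J$, let $E_j$ be determined by the data in $I_j$, with $\mathbb P(E_j)\le1/8$. The probability that at least $J/2$ of these events occur is at most $n^{-2}+CJ\nu^{1-\theta}$.*

**Proof of Theorem 1.** Fix $k\le\bar k$ with $2^{-k}\le\lambda_0$, and put $b_k=C_1b(2^{-k})$. Call a group with $\mu\ge\mu_0$ *good* if (4) holds. Call a group with $\mu<\mu_0$ *good* if $g<\ln\ln n$. In the second case $\mathbb Eg\le\mathbb EG_{11}\le\mu_0$. By Lemma 4 and Markov's inequality, every group is good with probability at least $7/8$ when $n$ is large.

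By Lemma 5, outside an event of probability at most $\bar k(n^{-2}+CJ\nu^{1-\theta})$, a strict majority of the groups is good for every such $k$. This probability has the stated order. We work outside that event, fix $p$ and write $\xi=\xi_p(x)$.

The interval of a good group meets $[\xi-b_k,\xi+b_k]$. Hence $e_k^-\le\xi+b_k$ and $e_k^+\ge\xi-b_k$. Since $\min(e_k^+,T_{k-1})\le T_k\le\max(e_k^-,T_{k-1})$, we get

$$|T_k-\xi|\le\max(|T_{k-1}-\xi|,\,b_k).\tag{5}$$

Let $2^{-k_*}$ attain $R_n$. At this bandwidth, each group has $\mu\ge c\,n\varphi/\ln n\ge c(\ln\ln n)^2$. For large $n$, a good group therefore satisfies (4) and $g\ge\ln\ln n$. Both endpoints of its interval lie within $b_{k_*}+2h\le CR_n$ of $\xi$. The same holds for the medians $e_{k_*}^\pm$, and so for $T_{k_*}$. For $k>k_*$ we have $b_k\le b_{k_*}$, and (5) gives $|T_{\bar k}-\xi|\le CR_n$.

For (3), use the smallest grid point that is at least $\lambda_{\mathbf n}$. It is at most $2\lambda_{\mathbf n}+2^{-\bar k}$, its small ball probability is at least $\varphi(\lambda_{\mathbf n})$, and $2^{-\kappa\bar k}=o(n^{-1/2})$. The probabilities are summable because $\theta>2$. □

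**Proposition 1.** *Let the observations be independent, with any fixed law of $X$, and let $Y=f(X)+\epsilon$, where $\epsilon$ is standard normal and independent of $X$. Fix $p$, $\kappa>0$ and $\lambda\in(0,1]$, and put $\Delta=\min\{\lambda^\kappa,\sqrt{\ln n/(n\varphi(\lambda))}\}$. For every estimator $T$, there is $f$ with $|f|\le1$ and $|f(z)-f(x)|\le d(z,x)^\kappa$ such that*
$$\mathbb P(|T-\xi_p(x)|\ge\Delta/2)\ge\tfrac14n^{-1/2}.$$

These probabilities are not summable. So when the two terms of (3) have the same order, no estimator improves on (3) uniformly over this class, even by a logarithmic factor.

### 4.2. The Exact Range of the Unmodified Estimator

Now $\widehat\xi_p$ is computed on the whole rectangle $\mathcal I_{\mathbf n}$, with a deterministic bandwidth $\lambda=\lambda_{\mathbf n}\to0$. Put

$$m=n\varphi(\lambda),\qquad\rho=\frac{\theta+1}{\theta+q}.$$

For a rate $r_{\mathbf n}\to0$, consider the conditions

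$$\liminf_{n\to\infty}\frac{m\,r_{\mathbf n}^2}{\ln n}>0\qquad\text{and}\qquad\sum_{\mathbf n\in\mathcal N}n\Big(\frac{\varphi(\lambda)}{(m\,r_{\mathbf n})^q}\Big)^\rho<\infty.\tag{6}$$

**Theorem 2.** *(i) Under (H1)–(H4) and (6), $\sup_p|\widehat\xi_p-\xi_p(x)|=O_{a.co.}(b(\lambda)+r_{\mathbf n})$.*

*(ii) Fix $N$, $q>2$ and $\theta>2(q-1)/(q-2)$. Take $\mathcal F=[0,1]$, $x=0$, $\alpha(z,0)=d(z,0)=z$, and $K$ bounded away from zero near $0$. Let $\lambda_{\mathbf n}=\lambda(n)$ and $r_{\mathbf n}=r(n)\to0$ be regularly varying, with $\lambda(\cdot)$ of negative index and $n\lambda(n)\to\infty$. If (6) fails for $\varphi(\lambda)=\lambda$, there is a strictly stationary field with uniform $X_{\mathbf i}$, satisfying (H1)–(H4), such that for all $p$ and all $A>0$,*
$$\sum_{\mathcal N}\mathbb P\big(|\widehat\xi_p-\xi_p(x)|>A(b(\lambda)+r_{\mathbf n})\big)=\infty .$$

Part (ii) is proved in Appendix A. Part (i) follows from the next inequality.

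**Lemma 6.** *Assume (H1)–(H4), $\lambda\le\lambda_0$ and $I=\mathcal I_{\mathbf n}$ with $\mathbf n\in\mathcal N$. Let $U$ be a local sum, or let $U=\sup_p\|S(p)\|$. For all $y>0$,*
$$\mathbb P(|U|>y)\le Ce^{-cy^2/m}+Cn(\varphi/y^q)^\rho .$$

**Proof of Theorem 2(i).** Let $0<t\le1$. Apply Lemma 6 with $y=cmt$ to the entries of $G-\mathbb EG$ and to $\sup_p\|S(p)\|$. By Lemma 1,

$$\mathbb P\Big(\sup_p|\widehat\xi_p-\xi_p(x)|>C_1b(\lambda)+t\Big)\le Ce^{-cmt^2}+Cn\big(\varphi/(mt)^q\big)^\rho .$$

Take $t=Ar_{\mathbf n}$ with $A$ large. □

## 5. Examples

**The bandwidth threshold.** Let $r_{\mathbf n}=\sqrt{\ln n/m}$ and $m=n^\gamma(\ln n)^{\gamma'}$, with $0<\gamma<1$. The general term of the series in (6) is

$$n^{1-\rho(1+\gamma(q-2)/2)}\,(\ln n)^{-\rho(\gamma'(q-2)+q)/2}.$$

Thus (6) holds exactly when

$$\gamma>\gamma^*:=\frac2{q-2}+\frac{4(q-1)}{(q-2)(\theta+1)},$$

or when $\gamma=\gamma^*$ and $\rho(\gamma'(q-2)+q)>2$. For $q\le4$, the series diverges at every bandwidth, because $m\le n$ and $\rho q<4$. In contrast, (3) holds for every $\gamma\in(0,1)$ and every $q>2$.

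**Fractal designs.** If $\varphi(\lambda)\asymp\lambda^D$ and $b(\lambda)=O(\lambda^\kappa)$, Theorem 1 gives the rate $(\ln n/n)^{\kappa/(2\kappa+D)}$ without knowledge of $\kappa$ or $D$. By Proposition 1, this rate is optimal.

**A counterexample to (1).** In the setting of Theorem 2(ii), take $K=\mathbb 1_{[0,1)}$, $p=1/2$ and $\lambda=n^{-2/3}$. Let the observations be independent, with $X$ uniform and $Y$ an independent Student variable with six degrees of freedom. The hypotheses of [1] hold with $q=5$, $\kappa=1$ and $\delta>15N$.

Here $\xi_p=0$ and $\widehat\xi_p=\sum\omega_{\mathbf i}Y_{\mathbf i}$, with weights that depend only on the covariates. With probability tending to one, $\sum\omega_{\mathbf i}=1$, $|\omega_{\mathbf i}|\le C/m$, and at most $2m$ weights are nonzero. Then at least $cm$ weights exceed $1/(4m)$. For independent symmetric variables, Lévy's inequality gives $\mathbb P(|\sum Z_j|>t)\ge\frac12\mathbb P(\max|Z_j|>t)$. Hence, for every $A$ and all large $n$,

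$$\mathbb P\big(|\widehat\xi_p|>A\sqrt{\ln n/m}\big)\ge c_A\,m\,(m\ln n)^{-3}=c_A\,n^{-2/3}(\ln n)^{-3}.$$

This is not summable, and $\lambda=o(m^{-1/2})$. So Theorem 1 of [1] needs a further condition linking $q$ to the bandwidth, such as (6).

## 6. Concluding Remarks

The almost-complete rate of the SLL estimator is limited by rare clusters of large responses. Medians over separated groups remove this limitation, and the same groups allow the bandwidth to be chosen from the data.

The proofs of Theorems 1 and 2(i) also apply to the local constant fit $V_{\mathbf i}=1$, with $u=0$ in the definition of $b$. For $K=\mathbb 1_{[0,1]}$, condition (H4) is then automatic, so exponentially small ball probabilities are allowed.

Our results concern a fixed $x$ and levels bounded away from $0$ and $1$. The numerical constants in Section 2 were chosen to simplify the proofs, and their finite-sample calibration is not studied here.

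## Appendix A

We use three classical inequalities.

* **Covariance inequality** ([19], Section 1.2.2). If $U$ and $U'$ are determined by the data in $A$ and $B$, and $a,a'\in(1,\infty]$ satisfy $1/a+1/a'<1$, then
$$|\operatorname{cov}(U,U')|\le8\operatorname{mix}(A,B)^{1-1/a-1/a'}\|U\|_a\|U'\|_{a'}.$$
* **Fuk–Nagaev inequality** ([20], Corollary 1.8). For independent centered $Z_j$ and $q\ge2$,
$$\mathbb P\Big(\Big|\sum Z_j\Big|\ge u\Big)\le C_qu^{-q}\sum\mathbb E|Z_j|^q+2\exp\Big(-c_qu^2\Big/\sum\mathbb EZ_j^2\Big).$$
* **Bretagnolle–Huber inequality** ([21], Chapter 2). For two laws $P,P'$ and any event $E$, $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.

**Proof of Lemma 1.** The bound on $g$ follows from (H4). Also $\sum K_{\mathbf i}=G_{11}\le C\mu$. The minimizer satisfies $\sum K_{\mathbf i}V_{\mathbf i}\ell_p(Y_{\mathbf i}-\widehat\beta^\top V_{\mathbf i})=0$. By (2), for every $\beta$,

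$$\sum_{\mathbf i\in I}K_{\mathbf i}V_{\mathbf i}\,\ell_p(Y_{\mathbf i}-\beta^\top V_{\mathbf i})=H(\widehat\beta-\beta),\qquad\tau G\preceq H\preceq G,\tag{A1}$$

where $H=\sum w_{\mathbf i}K_{\mathbf i}V_{\mathbf i}V_{\mathbf i}^\top$ and $w_{\mathbf i}\in[\tau,1]$. Take $\beta=(\xi_p(x),\lambda u)^\top$. As $\ell_p$ is $1$-Lipschitz, the left side of (A1) differs from $S(p)$ by at most

$$\sqrt2\,G_{11}\sup_{d(z,x)\le\lambda}|\xi_p(z)-\xi_p(x)-u\,\alpha(z,x)|.$$

Use $\|H^{-1}\|\le1/(\tau g)$ and take the infimum over $u$. □

**Proof of Lemma 2.** By (H1), $\mathbb EW_{\mathbf i}^a\le C\varphi$ for $1\le a\le q$. Fix $\mathbf i$ and $\eta>0$. There are at most $C\eta/\varphi$ sites with $0<\|\mathbf j-\mathbf i\|^N\le\eta/\varphi$. For them, $|\operatorname{cov}(\zeta_{\mathbf i},\zeta_{\mathbf j})|\le\mathbb E[W_{\mathbf i}W_{\mathbf j}]+C\varphi^2$.

Put $\theta'=\theta(1-2/q)$, so that $\theta'>2-2/q>1$ by (H2). By the covariance inequality, the other sites contribute at most

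$$C\varphi^{2/q}\sum_{\|\mathbf j\|^N>\eta/\varphi}\|\mathbf j\|^{-N\theta'}\le C\eta^{1-\theta'}\varphi^{2/q+\theta'-1}=o(\varphi).$$

Divide by $\varphi$, let $\lambda\to0$ and then $\eta\to0$, and apply (H3). □

**Proof of Lemma 3.** Put $\sigma^2=\mathbb E[K_{\mathbf i}^2(1+Y_{\mathbf i}^2)]$, so that $\mathbb EQ=|I|\sigma^2$. By (H1), $\sigma^2\le C\varphi$. By the Cauchy–Schwarz inequality and (H4), $\sigma^2\ge(\mathbb EK_{\mathbf i})^2/\varphi\ge c_0^2\varphi$.

Let $v=\mathbb E[Y^2\mid X=z]^{1/2}$, which is bounded near $x$. By (2), $|\xi_p(z)|\le v/\tau$ and

$$\tau|\xi_p(z)-\xi_{p'}(z)|\le|p-p'|\;\mathbb E\big[|Y-\xi_p(z)|\,\big|\,X=z\big]\le2v|p-p'|/\tau .$$

So the function $p\mapsto\ell_p(y-\xi_p(z))$ is bounded by $|y|+v/\tau$, and has Lipschitz constant at most $|y|+v/\tau+2v/\tau^2$. At $y=Y$, these two bounds have conditional $L^2$ norms at most $v/\tau^2$ and $3v/\tau^2$, since $\tau\le1/2$.

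Let $S^\circ$ be a coordinate of $S$. It is centered, by the definition of $\xi_p$. Divide $[\tau,1-\tau]$ into $M$ equal steps with endpoints $p_0,\dots,p_M$, and put $D_l=M(S^\circ(p_l)-S^\circ(p_{l-1}))$. Then

$$\max_l|S^\circ(p_l)|\le|S^\circ(p_0)|+\frac1M\sum_{l=1}^M|D_l|.\tag{A2}$$

Up to a factor that does not depend on $M$, the variables $S^\circ(p_0)$ and $D_l$ are local sums. Their summands have $L^2$ norms at most $\sigma/\tau^2$ and $3\sigma/\tau^2$, respectively. By Lemma 2, the right side of (A2) has $L^2$ norm at most $(4+o(1))\tau^{-2}\sqrt{\mathbb EQ}$ as $\lambda\to0$. Let $M\to\infty$ along powers of two and add the two coordinates. This gives the constant $32+o(1)\le36$. □

**Proof of Lemma 4.** By Lemma 2, $\mathbb P(\|G-\mathbb EG\|>c_0\mu/2)\le C/\mu$.

Next, replace $Y_{\mathbf i}^2$ in $Q$ by $\min(Y_{\mathbf i}^2,t)$, where $t\ge1$. Lemma 2 applies to the truncated sum divided by $1+t$, and (H1) controls the remainder. Thus

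$$\mathbb E|Q-\mathbb EQ|\le Ct\sqrt\mu+C\mu\,t^{1-q/2}.$$

With $t=\mu^{1/4}$, this shows that $0.81\,\mathbb EQ\le Q\le2\,\mathbb EQ$ with probability tending to one as $\mu\to\infty$, uniformly in $I$ and $\lambda$.

By Lemma 3, $\sup_p\|S(p)\|\le18\tau^{-2}\sqrt{\mathbb EQ}$ with probability at least $8/9$. For large $\mu$, the three events hold together with probability at least $7/8$. On their intersection, $\sup_p\|S(p)\|\le20\tau^{-2}\sqrt Q=\tau gh$, and Lemma 1 gives (4). □

**Proof of Lemma 5.** Let $\mathcal G_j$ be generated by the data in $I_1,\dots,I_j$, and put $F_j=\{\mathbb P(E_j\mid\mathcal G_{j-1})>1/4\}$. By (H2) and Step 1,

$$\tfrac18\mathbb P(F_j)\le\mathbb P(E_j\cap F_j)-\mathbb P(E_j)\mathbb P(F_j)\le C\nu^{1-\theta}.$$

The variable $\chi_j=\mathbb 1_{E_j\setminus F_j}$ is $\mathcal G_j$-measurable, and $\mathbb E[\chi_j\mid\mathcal G_{j-1}]\le1/4$. Hence $\mathbb E\,3^{\sum\chi_j}\le(3/2)^J$. Since $J\ge14\ln n$,

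$$\mathbb P\Big(\sum\chi_j\ge J/2\Big)\le(\sqrt3/2)^J\le n^{-2}.$$

Outside $\bigcup F_j$, we have $\chi_j=\mathbb 1_{E_j}$ for all $j$. □

**Proof of Lemma 6.** First let $U$ be a local sum. Its summands have $L^q$ norm at most $C\varphi^{1/q}$. Put $L_*=(y^q/\varphi)^{1/(\theta+q)}$, so that $(\varphi/y^q)^\rho=L_*^{-1-\theta}$. If $L_*<1$, the bound is trivial. If $L_*>n$, the Markov and Minkowski inequalities give

$$\mathbb P(|U|>y)\le Cn^qL_*^{-\theta-q}\le CnL_*^{-1-\theta}.$$

Otherwise, take the $s$-tiling with $s=\lfloor L_*^{1/N}\rfloor$, and put $L=s^N$. Then

$$2^{-N}L_*\le L\le L_*,\qquad L\varphi^{1/q}/y\le L^{-\theta/q}.\tag{A3}$$

Since $s\le C_0\min_ln_l$, at most $Cn/L$ cubes meet $\mathcal I_{\mathbf n}$. Fix a color, and let $Z_1,Z_2,\dots$ be the contributions of its cubes to $U/y$. It suffices to bound $\mathbb P(|\sum Z_j|>2^{-N})$. By (A3) and Lemma 2,

$$\mathbb E|Z_j|^q\le CL^{-\theta},\qquad\sum\mathbb EZ_j^2\le Cm/y^2.\tag{A4}$$

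Let the $Z_j^*$ be independent of each other and of the field, with $Z_j^*$ distributed as $Z_j$. Fix a smooth $f:\mathbb R\to[0,1]$ that equals $0$ for $|u|\le2^{-N-1}$ and $1$ for $|u|\ge2^{-N}$. With $B_j=\sum_{i<j}Z_i+\sum_{i>j}Z_i^*$,

$$\mathbb Ef\Big(\sum Z_j\Big)-\mathbb Ef\Big(\sum Z_j^*\Big)=\sum_j\mathbb E\big[f(B_j+Z_j)-f(B_j+Z_j^*)\big].$$

Expand around $B_j$ to order $k=\lceil q\rceil-1$. Since $f^{(k)}$ is Hölder of order $q-k$, the remainders of the $j$th term contribute at most $C\mathbb E|Z_j|^q\le CL^{-\theta}$.

For $1\le l\le k$, the term of order $l$ is $\operatorname{cov}(f^{(l)}(B_j),Z_j^l)/l!$. After the starred variables are integrated out, its first argument is a bounded function of the data in the earlier cubes. Its second argument is a sum of at most $L^l$ products. Each product involves at most $l$ sites of cube $j$ and has $L^{q/l}$ norm at most $C(\varphi^{1/q}/y)^l$. By (H2), the mixing coefficient between these sites and the earlier cubes is at most $ClL^{-\theta}$. The covariance inequality and (A3) bound the term of order $l$ by

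$$C\,(L^{-\theta})^{1-l/q}\,(L\varphi^{1/q}/y)^l\le CL^{-\theta}.$$

Summing over $j$ gives

$$\mathbb P\Big(\Big|\sum Z_j\Big|>2^{-N}\Big)\le\mathbb P\Big(\Big|\sum Z_j^*\Big|>2^{-N-1}\Big)+CnL^{-1-\theta}.$$

The Fuk–Nagaev inequality and (A4) prove the claim for local sums.

For $\sup_p\|S(p)\|$, we may assume $y\ge\sqrt m$, and we use (A2). By the Markov and Jensen inequalities,

$$\mathbb P\Big(\frac1M\sum_l|D_l|>2y\Big)\le\frac1y\max_l\mathbb E(|D_l|-y)_+=\frac1y\max_l\int_y^\infty\mathbb P(|D_l|>u)\,du .$$

Insert the bound for local sums. Since $q\rho>1$ and $y^2\ge m$, integration gives a bound of the same form, uniformly in $M$. Let $M\to\infty$ along powers of two. □

**Proof of Proposition 1.** Take $f_0=0$ and $f_1(z)=\Delta\big(1-(d(z,x)/\lambda)^\kappa\big)_+$. Both belong to the class, and their values of $\xi_p(x)$ differ by $\Delta$. The Kullback–Leibler divergence between the two samples is at most $n\varphi(\lambda)\Delta^2/2\le\frac12\ln n$. Apply the Bretagnolle–Huber inequality to the event that $T$ exceeds the midpoint of the two values. □

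**Proof of Theorem 2(ii).** For uniform $X$, condition (H4) holds because

$$\mathbb E[K_{\mathbf i}V_{\mathbf i}V_{\mathbf i}^\top]=\lambda\int_0^1K(u)\,(1,u)^\top(1,u)\,du .$$

We shall use that a regularly varying function changes by a bounded factor on $[t,2t]$ for large $t$.

*Case 1: the first condition in (6) fails.* Take independent observations, with $Y$ standard normal and independent of $X$. Then (H1)–(H3) hold and $b=0$. With probability tending to one, $g>0$ and at most $2m$ covariates lie in $[0,\lambda]$. Condition on such covariates.

Adding $\Delta=\sqrt{\ln n/(2m)}$ to the corresponding responses adds $\Delta$ to $\widehat\xi_p$. The Kullback–Leibler divergence of this shift is at most $\frac12\ln n$. The Bretagnolle–Huber inequality gives $\mathbb P(|\widehat\xi_p-\xi_p(x)|\ge\Delta/2)\ge cn^{-1/2}$.

By assumption, there are $t_j\to\infty$ such that $r(n)/\Delta\to0$ uniformly over $t_j\le n<2t_j$. For large $j$, this range contributes at least $c\sqrt{t_j}$ to the series, which therefore diverges.

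*Case 2: the first condition holds and the series in (6) diverges.*

*Parameters.* Put $t_k=2^k$ and $\lambda_k=\lambda(t_k)$. Choose $A_k\uparrow\infty$ so slowly that $y_k=A_kt_k\lambda_kr(t_k)$ satisfies

$$y_k=o(t_k\lambda_k),\qquad\sum_kt_k^2(\lambda_k/y_k^q)^\rho=\infty .$$

Define

$$\Lambda_k=(y_k^q/\lambda_k)^{1/(\theta+q)},\qquad s_k=\lfloor\min(\Lambda_k,y_k)^{1/N}\rfloor,\qquad L_k=s_k^N,$$

$$M_k=y_k/L_k,\qquad\pi_k=\min(\Lambda_k^{-1-\theta},t_k^{-2}),\qquad u_k=\pi_kL_k .$$

Then $M_k\ge1$ and $\sum t_k^2\pi_k=\infty$. The function $t\lambda(t)r(t)$ tends to infinity, so its index is nonnegative. Hence, for $k\ge k_0$ with $k_0$ large, the ratios $\lambda_k/\lambda_{k+1}$ and $\Lambda_{k+1}/\Lambda_k$ exceed a constant greater than $1$. Moreover,

$$u_k\le\Lambda_k^{-\theta},\qquad u_kM_k\le\lambda_k/t_k,\qquad u_kM_k^2\le\lambda_k^2,\qquad u_kM_k^q\le C\lambda_k.\tag{A5}$$

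The first three bounds follow from $L_k\le\Lambda_k$ and $y_k\le t_k\lambda_k$. For the last, if $\Lambda_k\le y_k$, then $u_kM_k^q\le Cy_k^q\Lambda_k^{-\theta-q}=C\lambda_k$. Otherwise $M_k\le2^N$, and the third bound suffices.

*The field.* For each $k\ge k_0$, activate each translate of $\{1,\dots,s_k\}^N$ as a *$k$-cube* with probability $\pi_k$, all independently. The *type* of a site is the largest $k$ such that an active $k$-cube covers it, and is $0$ if there is none. It is well defined since $\sum u_k<\infty$. Let $w_k$ be the probability of type $k$, so that $w_k\le u_k$ for $k\ge k_0$.

Let $f_k$ be the uniform density on $[\epsilon\lambda_k,2\epsilon\lambda_k]$, where $\epsilon>0$ is chosen below. These intervals have bounded overlap. Increase $k_0$ so that $\sum u_k\le1/8$ and $\sum u_kf_k\le1/2$. Then $f_0=(1-\sum_{k\ge k_0}w_kf_k)/w_0$ is a density on $[0,1]$ with values in $[1/2,2]$.

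Using an independent uniform variable at each site, give a site of type $k$ a covariate with density $f_k$ and the response $M_k$, where $M_0=0$. The field is strictly stationary, and $X_{\mathbf i}$ is uniform.

*The hypotheses.* Given $X=z$, the type is $k$ with probability $w_kf_k(z)$. So (A5) gives (H1), together with $\xi_p(0)=0$ and

$$0\le\xi_p(z)\le\tau^{-1}\mathbb E[Y\mid X=z]\le C\sum_{k\ge k_0}t_k^{-1}\mathbb 1_{\{f_k(z)>0\}}.$$

Consequently, $b(\lambda(n))=O(1/n)=o(r(n))$.

Put $u_0=1$. Two distinct sites have types $k\ne l$ with probability at most $u_ku_l$, and both have type $k$ with probability at most $u_k$. By (A5), the sums

$$\sum_ku_k(1+M_k)f_k(z)\qquad\text{and}\qquad\sum_ku_k(1+M_k)^2f_k(z)f_k(z')$$

are bounded. Integrating over $[0,\lambda]^2$ gives $\mathbb E[W_{\mathbf i}W_{\mathbf j}]\le C\lambda^2$, which implies (H3).

Let $\operatorname{dist}(A,B)=D\ge1$ and $|A|\le|B|$. Recompute the data in $A$ after deleting all cubes with $s_k>D$. No remaining cube meets both sets, so the recomputed data are independent of the original data in $B$. They differ from the original data in $A$ with probability at most

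$$|A|\sum_{s_k>D}u_k\le|A|\sum_{\Lambda_k>D^N}\Lambda_k^{-\theta}\le C|A|D^{-N\theta}.$$

The coefficient $\operatorname{mix}(A,B)$ is at most twice this probability. This proves (H2).

*The lower bound.* Let $t_k\le n<2t_k$, with $k$ large. There is a fixed $l_0$ such that sites of type $l\in[k_0,k-l_0)$ have $X_{\mathbf i}>\lambda(n)$.

For a $k$-cube $\Gamma\subset\mathcal I_{\mathbf n}$, let $E_\Gamma$ be the event that $\Gamma$ is active and that no other $l$-cube with $l\ge k-l_0$ meeting $\mathcal I_{\mathbf n}$ is active. These events are disjoint. There are at least $n/2$ of them, because $L_k=o(n)$. Also,

$$\mathbb P(E_\Gamma)\ge\pi_k\Big(1-C\sum_{l\ge k-l_0}(n+L_l)\pi_l\Big)\ge\pi_k/2 .$$

The cubes of index below $k-l_0$ are independent of $E_\Gamma$. By Markov's inequality, they cover at most $n/2$ sites of $\mathcal I_{\mathbf n}$ with probability at least $3/4$. In that case, at least $n/3$ sites have type $0$. Given the activations, their covariates are independent with density $f_0$. The sites of $\Gamma$ add only $O(L_k)=o(m)$ to $G$. By Chebyshev's inequality, with probability at least $1/2$ given $E_\Gamma$, the eigenvalues of $G$ lie in $[c_2m,C_2m]$. The constants $c_2,C_2$ do not depend on $\epsilon$.

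On this event, every site outside $\Gamma$ has $K_{\mathbf i}Y_{\mathbf i}=0$. Taking $\beta=0$ in (A1), we obtain

$$\widehat\beta=pM_k\sum_{\mathbf i\in\Gamma}K_{\mathbf i}H^{-1}V_{\mathbf i}.$$

For $\mathbf i\in\Gamma$, we have $X_{\mathbf i}/\lambda(n)\le C_3\epsilon$, with $C_3$ independent of $\epsilon$. So the first coordinate of $H^{-1}V_{\mathbf i}$ is at least

$$\frac1{C_2m}-\frac{C_3\epsilon}{\tau c_2m}.$$

Choose $\epsilon$ so small that this is at least $1/(2C_2m)$ and that $K\ge c$ on $[0,C_3\epsilon]$. Then $\widehat\xi_p\ge c\,y_k/m\ge cA_kr(n)$.

Since $A_k\to\infty$ and $b(\lambda(n))=o(r(n))$, the probability in Theorem 2(ii) is at least $n\pi_k/8$, for every fixed $A$ and all large $k$. The series therefore diverges, because $\sum t_k^2\pi_k=\infty$. □
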